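\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\us}{u_{\mathrm{set}}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\Rea}{Re}

\begin{document}

\title{Order-Sharp Time and Noise Thresholds for Controlling
Heterogeneous Thermostatic Loads by a Small Setpoint Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parameter heterogeneity damps the power oscillations of a population of
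thermostatic loads. This paper determines how far that damping protects
the population from a small, smooth setpoint signal sent to all loads.
We consider thermal RC networks of any order with sensing and cooling at
the same node, constant ambient conditions, additive noise of small
intensity $\sigma$, and parameters that have a probability density. We
prove that a signal of size $\eps$ can make almost all loads run at a
chosen time, and can approximate on a bounded interval any power profile
obtainable by shifting the cycles individually. It needs time
$C\eps^{-2}$ and tolerates noise $\sigma\le\eps/C$. Both orders are
optimal. From steady state, no signal of $C^3$ norm $\eps$ changes the
aggregate power appreciably before time $c\eps^{-2}$ if $\sigma=0$, or at
any time if $\eps\le c\sigma$. The constants depend on the population and
on the task, and are not explicit. The control is built from echoes, and
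the converse rests on a trace formula.
\end{abstract}

\section{Introduction}

Air conditioners, refrigerators and water heaters cycle on and off under
a thermostat. A cheap way to coordinate many such thermostatically
controlled loads (TCLs) is to broadcast one setpoint offset, too small
for the users to notice~\cite{Callaway}. The same channel can do harm,
because a common signal can align the cycles and create a power
peak~\cite{Sinitsyn}. An aggregator therefore needs to know which power
profiles a small broadcast can produce, and when the population is safe
from it.

Malham\'e and Chong~\cite{MC} described identical noisy first-order TCLs
by coupled Fokker--Planck equations. Later models added setpoint
inputs~\cite{Bashash} and a second thermal state~\cite{Zhang}, or used a
diffusion term in place of parameter heterogeneity~\cite{Moura}. Zhao and
Zhang~\cite{ZZ} unified these models by deriving the forward equation of
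a stochastic hybrid system in any dimension. They point out that
heterogeneity damps the aggregate response, and they argue that diffusion
is a poor substitute for it. Their analysis holds the broadcast signal
fixed. Damping after a single disturbance was studied further
in~\cite{Metivier}, and entrainment by periodic signals in~\cite{Bomela}.

These works leave open the effect of a general persistent signal. There
are two obstacles. A resonant signal of size $\eps$ captures only the
loads whose frequencies lie in a band of width about $\eps$. Moreover,
loads of different frequencies drift apart at a rate of order one, which
a small signal cannot oppose directly.

This paper studies the worst case over all small smooth signals, for the
HVAC model of~\cite{ZZ} and its analogues of every order. Our first
contribution is a controllability theorem (Theorem~\ref{thm:control}). In
time $C\eps^{-2}$, one open-loop signal of size $\eps$ moves each load,
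with high probability, close to a phase that is prescribed as an
arbitrary continuous function of its ON and OFF durations. This holds for
noise up to $\sigma=\eps/C$, uniformly on compact parameter sets that
avoid an explicit null set. The signal ends long before the prescribed
pattern appears.

Our second contribution is the converse (Theorem~\ref{thm:converse}), for
populations that have a parameter density and start in steady state.
Without noise, the aggregate power stays near its steady value until time
$c\eps^{-2}$. With small noise $\sigma\ge\eps/c$, it stays there forever.
No logarithmic factor separates the two theorems. Thus heterogeneity
alone only postpones synchronization, and lasting protection comes from
noise comparable to the signal. We also deduce that a model with a stable
small-signal response misses the output of a noise-free population, in
the worst case, by half of the installed power.

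Two lines of work are closest to ours. The first concerns
echoes~\cite{Hahn}. Two pulses applied to dephased oscillators produce a
delayed response~\cite{Ott,Chen}, which for weak pulses is of second order
in their strength. We use this mechanism and show how to accumulate it
into an arbitrary phase map. The second is ensemble control. Finite sets
of phase oscillators are treated in~\cite{LDR,Zlotnik}. The
controllability proof in~\cite{LDR} uses recurrence of the free motion,
which fails for a continuum of frequencies. For continua, Lie brackets
and polynomial approximation~\cite{LK,BCR,ABS} and adiabatic
pulses~\cite{Robin} have been used, mainly for spins and driftless
systems. Our algebraic step follows the bracket method, but we never
reverse the free motion. We know of no earlier matching bounds on time or
noise for this problem.

Section~II illustrates the echo. Section~III gives the model and
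Section~IV its phase description. Section~V states the main theorems,
Section~VI draws consequences for aggregate modeling, and Section~VII
concludes. The longer proofs are in the Appendix.

\textbf{Notation}: $\Pr$ and $E$ denote probability and expectation. The
norm $\|v\|_{C^\alpha}$ is the largest supremum of the derivatives of
orders $0,\dots,\alpha$. We write
$\hat w(\Omega)=\int w(t)e^{-i\Omega t}dt$, and $e^{tV}$ for the flow of a
vector field $V$. The positive constants $c$ and $C$ may change from line
to line.

\section{Motivating Example}

This section is informal and is not used in the proofs. Consider an air
conditioner with $\dot x=\lambda(\bar x^q-x)$, which switches on ($q=1$)
at $\us+\delta$ and off at $\us-\delta$. Let its period be
$P=2\pi/\omega$, and suppose that it switches on at the times $\psi+P\Z$.
We call $\psi$ its lag. A short setpoint pulse of amplitude $a$ at time
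$p$ changes the lag by about $aA(\psi-p)$, where
$A(\psi)=\sum_nA_ne^{in\omega\psi}$ vanishes unless a switching meets the
pulse. If $A_0=0$ and $p$ is far in the past, this change oscillates
rapidly with $\omega$. Its average over a population is then negligible.

Now apply pulses at the times $-2s$ and $-s$. The second acts on a lag
that the first has displaced. This produces the term
$a^2A(\psi+2s)A'(\psi+s)$, which contains
\[
a^2\sum_n 2in\omega\,A_{2n}\overline{A_n}\,e^{in\omega\psi}.
\]
This part does not depend on $s$, so heterogeneity does not erase it. It
is an echo at time $0$. About $a^{-2}$ such pairs give an effect of order
one. However, their first-order effects add up to a random error of the
same order. Our construction must make the echo much larger than that
error, and must shape it at will.

\section{A Hybrid System Model for Thermostatic Loads}

A load has temperatures $x\in\R^d$ and a mode $q\in\{0,1\}$. The first
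coordinate is the air temperature. The dynamics are
\begin{equation}\label{eq:model}
\begin{aligned}
dx&=f_q(x)\,dt+\sigma\,dW,\\
f_q(x)&=\mathsf C^{-1}(\mathsf h-\mathsf Gx-\mathsf p\,q\,e_1),
\end{aligned}
\end{equation}
where $W$ is a standard Brownian motion in $\R^d$, and
\begin{equation}\label{eq:switch}
q(t)=\begin{cases}
1,&x_1(t)\ge\us+\delta+v(t),\\
0,&x_1(t)\le\us-\delta+v(t),\\
q(t^-),&\text{otherwise}.
\end{cases}
\end{equation}
The continuous signal $v:\R\to\R$ is common to all loads. The parameter is
$\theta=(\mathsf C,\mathsf G,\mathsf h,\mathsf p,\us,\delta)$.

\begin{assumption}\label{ass}
The capacitance matrix $\mathsf C$ is positive and diagonal, the
conductance matrix $\mathsf G$ is symmetric positive definite, and
$\mathsf p,\delta>0$. The equilibria $\bar x^q$ of $f_q$ satisfy
$\bar x^1_1<\us-\delta$ and $\bar x^0_1>\us+\delta$.
\end{assumption}

Let $\Theta$ be the open set of these parameters, for a fixed $d$. The
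case $d=1$ is the model of~\cite{MC}, and $d=2$ contains the equivalent
thermal parameter model of~\cite{Zhang,ZZ}. Since $x_1-v$ must travel
$2\delta$ between switchings, solutions exist and are unique path by path.

Global stability of relay oscillations can be tested case by case with
matrix inequalities~\cite{GMD}. For the present class there is a direct
argument.

\begin{prop}\label{prop:cycle}
(Limit cycle) The following hold on $\Theta$.

(a) For $v=0$ and $\sigma=0$ there is a periodic solution $x^*(t)$, of
period $P$, that is ON in $[0,\tau)$ and OFF in $[\tau,P)$. On each closed
arc $\dot x_1^*\ne0$, and the linearized return map has spectral radius
less than one. The quantities $\tau$, $P$ and $x^*(0)$ are analytic in
$\theta$.

(b) Fix a compact set of parameters, a bounded set of initial states and
$\varrho>0$. There are $T_0,\eps_0>0$ such that, if $|v|$ and $|\sigma W|$
are at most $\eps_0$ on $[0,T_0]$, the load switches on before $T_0$ at a
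point within $\varrho$ of $x^*(0)$.

(c) The derivatives $\gamma_0$ and $\gamma_1$ of $P$ with respect to the
upper and the lower threshold satisfy $\gamma_0>0>\gamma_1$. The open set
\[
\Theta^\circ=\{\theta:\ \partial P/\partial\us=\gamma_0+\gamma_1\ne0\}
\]
has full Lebesgue measure in $\Theta$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:cycle}.
\end{IEEEproof}

For $d=1$, the loads outside $\Theta^\circ$ are those with duty cycle
exactly $1/2$.

A \emph{population} is a joint law of $\theta$ and the initial state,
independent of $W$. For a deterministic signal its normalized aggregate
power is $y(t)=\Pr(q(t)=1)$. Unequal power ratings are included by
weighting the law. The population starts in \emph{steady state} if, given
$\theta$, the initial state is that of the cycle at a uniformly
distributed time. We put $\bar y=E[\tau/P]$.

\section{Phase Description of a Forced Load}

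Let $q^*(t)$ be the mode along the cycle. Its switching times are
$\bar t_{2j}=jP$ and $\bar t_{2j+1}=jP+\tau$ for $j\in\Z$. We read the
index of $\gamma_k$, and of $\Gamma_k,\gamma_k',\gamma_k''$ below, modulo
$2$. Put
\[
\omega=2\pi/P,\qquad Z_n=(\gamma_0+\gamma_1e^{in\omega\tau})/P .
\]
For compactly supported $w\in C^2$, Poisson summation gives
\begin{equation}\label{eq:poisson}
\sum_k\gamma_kw(\psi+\bar t_k)=\sum_nZ_n\hat w(n\omega)e^{in\omega\psi}.
\end{equation}

We use the asymptotic phase~\cite{Guck,Shirasaka}, with error terms that
remain useful over $\eps^{-2}$ cycles. Suppose that the load switches on
at a stopping time $t_0$, within $\varrho_0$ of $x^*(0)$. Let
$t_1<t_2<\cdots$ be the later switching times, and define
\begin{align*}
\Xi(t)&=\sup_{t_0\le s\le t}e^{-c_0(t-s)}|W(t)-W(s)|,\\
\Delta(t)&=\varrho_0e^{-c_0(t-t_0)}+\sigma\Xi(t)
+\sup_{t_0\le s\le t}e^{-c_0(t-s)}|v(s)|.
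\end{align*}
Every moment of $\Xi(t)$ is bounded uniformly in $t$. From now on $W$ is
stopped when $\sigma\Xi$ reaches $\varrho_0$. Over a horizon $T$ this
changes the process with probability at most $C(1+T)e^{-c/\sigma^2}$. We
only use horizons with $\sigma^2T$ bounded, so this probability tends to
zero faster than any power of $\sigma$.

\begin{lem}\label{lem:phase}
(Phase reduction) Let $\theta$ range over a compact set. Let $c_0$ and
$\varrho_0$ be small enough, and let $\|v\|_{C^2}\le\eps\le\varrho_0$.
There are smooth functions $\Psi_q$ and $\Gamma_k$ with bounded
derivatives, with $f_q\cdot\nabla\Psi_q=1$, and an adapted lag $\psi(t)$
such that:

(a) For $t\ge t_0$,
\begin{align*}
\psi(t)&=\psi(t_0)+\mathcal N(t)
+\sum_{t_0<t_k\le t}v(t_k)\Gamma_k(x(t_k)),\\
d\mathcal N&=-\sigma\nabla\Psi_q\cdot dW
-\tfrac12\sigma^2\operatorname{Tr}(\nabla^2\Psi_q)\,dt,
\end{align*}
where $\mathcal N$ is stopped with $W$. Also
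$\Gamma_k(x^*(\bar t_k))=\gamma_k$.

(b) For $s$ and $t_k$ in $[t-4P,t]\cap[t_0,t]$, the differences
$\psi(s)-\psi(t)$, $x(s)-x^*(s-\psi(t))$ and $t_k-\psi(t)-\bar t_k$ are
$O(\Delta(t))$. We have $q(s)=q^*(s-\psi(t))$ unless $s-\psi(t)$ is within
$O(\Delta(t))$ of some $\bar t_k$. If no switching separates $s$ and $t$,
then $\psi(s)-\psi(t)=O(\sigma\Xi(t))$.

(c) With $s=\psi(t_k^-)+\bar t_k$ and bounded constants
$\gamma_k',\gamma_k''$, the jump of $\psi$ at $t_k$ is
\begin{multline*}
\gamma_kv(s)+\gamma_k'v(s)\dot v(s)+\gamma_k''v(s)^2\\
+O\bigl(\eps^3+\eps\Delta(t_{k-1})+\eps\sigma\Xi(t_k)\bigr).
\end{multline*}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:phase}.
\end{IEEEproof}

\section{Thresholds for Broadcast Control}

We first build signals that act on the lag like a vector field, and show
that these fields generate all others. This yields the controllability
theorem. We then turn to the converse.

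\subsection{Echo Bursts}

Fix a compact set $\mathcal K\subset\Theta^\circ$, and take the target
time as the time origin. Choose $\ell>0$ with $8\ell<\min(\tau,P-\tau)$ on
$\mathcal K$. Choose real $w_0,w_1\in C_c^\infty(-\ell,\ell)$ with
\[
\int w_0=1,\quad\int w_1=0,\quad
\int_0^\infty\Omega|\hat w_1(\Omega)|^2d\Omega=2\pi .
\]

\begin{defn}
(Burst) The \emph{data} of a burst are a probability density
$\rho\in C_c^\infty(\R)$, numbers $\varkappa\in\R$, $K\ge1$ and
$h\in(0,1]$, and a finite set $R$ of positive integers. Its \emph{layout}
consists of an integer $N\ge1$, a spacing $\Lambda$ and an offset $S$. Put
$a=h/\sqrt N$ and $w(t)=w_1(Kt)$. For $i=1,\dots,N$, draw independently a
fair sign $\xi_i$, a point $u_i$ with density $\rho$, and a point $s_i$
uniform on $S+\Lambda[2i-2,2i-1]$. The burst is the sum, over $i\le N$ and
$r\in R$, of the pulses
\[
a\xi_iw(t-p)+a^2\varkappa w_0(t-p),\qquad p=u_i-rs_i .
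\]
\end{defn}

A burst thus replays one random pulse train at several dilations. In view
of Lemma~\ref{lem:phase}(c), we attach to each pulse the \emph{kick}
\begin{equation}\label{eq:kick}
\psi\mapsto\psi+a\xi_iA(\psi-p)+a^2B(\psi-p),
\end{equation}
where $A(\psi)=\sum_k\gamma_kw(\psi+\bar t_k)$ and
\[
B(\psi)=\sum_k\bigl(\varkappa\gamma_kw_0+\gamma_k'w\dot w
+\gamma_k''w^2\bigr)(\psi+\bar t_k).
\]
The \emph{burst map} $\Phi$ applies the kicks in order of decreasing $r$,
and for equal $r$ in order of decreasing $i$. Define
\[
Y_\rho(\psi)=\frac iP\sum_{m\ne0}\sgn(m)\hat\rho(m\omega)
(\gamma_0^2+\gamma_1^2e^{im\omega\tau})e^{im\omega\psi}.
\]

\begin{lem}\label{lem:echo}
(Echo drift) Given $\rho$, $\varkappa$ and $\eta>0$, there are $K$, $R$,
$h_0$ and $\Lambda_0$ such that
\begin{align*}
\bigl|E[\Phi(\psi)-\psi]-h^2|R|(Y_\rho(\psi)+\varkappa Z_0)\bigr|
&\le\eta h^2|R|,\\
E[(\Phi(\psi)-\psi)^2]&\le\eta h^2|R|,
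\end{align*}
for all $h\le h_0$, $\Lambda\ge\Lambda_0$, $\theta\in\mathcal K$, and all
$N$, $S$ and $\psi$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:echo}.
\end{IEEEproof}

\begin{rem}
The variance is arbitrarily small on the scale of the drift. A thermostat
senses the signal only when it switches, so $Z_n$ does not decay and a
narrow pulse excites about $K$ harmonics. If $R$ is a multiplicative
F{\o}lner set~\cite{Folner}, all pairs of these harmonics echo at the same
time. This gains a factor $K$.
\end{rem}

\subsection{Controllability}

Let $\mathcal M$ be the compact space of tuples
$(\tau,P,\gamma_0,\gamma_1,\psi\bmod P)$ arising from
$\theta\in\mathcal K$. A \emph{field} is a real function on $\mathcal M$
whose derivatives in $\psi$ of all orders are continuous on $\mathcal M$.
It generates a flow in $\psi$ for each $\theta$.

\begin{defn}
(Realizable map) A \emph{program} is a finite list of burst data. Its map
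$\Phi$ is the composition of independent burst maps with common $N$ and
$\Lambda$. An equicontinuous family $F_\theta:\R\to\R$ is
\emph{realizable} if for every $\eta>0$ there are a program and a
$\Lambda_0$ such that
\[
\Pr(|\Phi(\psi)-F_\theta(\psi)|>\eta)<\eta
\]
for all $\theta\in\mathcal K$, all $\psi$, and all layouts with
$\Lambda\ge\Lambda_0$.
\end{defn}

\begin{prop}\label{prop:lie}
(Generation of all flows) For every field $V$ and every $t\in\R$, the
family $e^{tV}$ is realizable.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:lie}.
\end{IEEEproof}

We now return to the hybrid system, started at time $0$.

\begin{thm}\label{thm:control}
(Broadcast controllability) Fix a compact set
$\mathcal K\subset\Theta^\circ$, a bounded set $\mathcal X$ of initial
states, a continuous real function $\psi^\star(\tau,P)$, an integer
$\alpha\ge3$ and $\eta>0$. There is a constant $C$ with the following
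property. For $0<\eps\le1/C$ and $T\ge C\eps^{-2}$ there is a random
smooth signal $v$, independent of $W$, with
\begin{equation}\label{eq:signal}
\|v\|_{C^\alpha}\le\eps,\quad
\operatorname{supp}v\subset[T-C\eps^{-2},\,T-\eps^{-2}].
\end{equation}
Under this signal, for each $\theta\in\mathcal K$, each initial state in
$\mathcal X$ and each $\sigma\in[0,\eps/C]$, with probability at least
$1-\eta$ the load switches on at a time $t$ satisfying
\[
|t-T-\psi^\star(\tau,P)|+|x(t)-x^*(0)|\le\eta .
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:control}.
\end{IEEEproof}

\begin{rem}
The law of the signal does not depend on the number of loads or on how
they are distributed over $\mathcal K\times\mathcal X$. No measurement is
used. The probability refers to the signal and the noise together.
\end{rem}

\subsection{Optimality of the Thresholds}

A single lag can be moved by order one in time $1/\eps$. A bound that
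lasts until $\eps^{-2}$ must therefore use cancellation across
frequencies, to all orders in the signal. The next lemma provides it. Its
proof adapts the nonlinear Plancherel identity~\cite{TT} to the action of
circle maps on $H^{1/2}$. That action and the associated determinant are
studied in~\cite{NS,TakTeo}. Analyticity in a parameter of an evolution
equation is used in a similar spirit in~\cite{Denisov}.

\begin{lem}\label{lem:trace}
(Trace inequality) Let $b(t,\chi)$ be real, and $2\pi$-periodic with mean
zero in $\chi$. Assume that $b$ and $\partial_\chi b$ are continuous. Let
$\Phi_\omega$ be the map from time $0$ to time $T$ of
$\dot\chi=\omega+b(t,\chi)$. For $0<\eta<1$, the set of $\omega\in\R$ with
\[
\sup_\chi\operatorname{dist}
\bigl(\Phi_\omega(\chi)-\chi-\omega T,\ 2\pi\Z\bigr)>\eta
\]
has measure at most
$C_\eta\int_0^T\!\int_0^{2\pi}|\partial_\chi b|^2d\chi\,dt$. The constant
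depends only on $\eta$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:trace}.
\end{IEEEproof}

\begin{thm}\label{thm:converse}
(Protection by heterogeneity) Suppose that $\theta$ has a density and that
the population starts in steady state. For every $\eta>0$ there is $c>0$
such that every deterministic signal with $\|v\|_{C^3}\le\eps\le c$ gives
\[
|y(t)-\bar y|\le\eta
\]

(a) for $0\le t\le c\eps^{-2}$, if $\sigma=0$;

(b) for all $t\ge0$, if $\eps\le c\sigma$ and $\sigma\le c$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

\begin{rem}
One heterogeneous parameter is enough. The proof only uses that the
overall scale of $\mathsf C$ has a conditional density, given the
remaining parameters.
\end{rem}

\section{Applications}

\subsection{Broadcast Versus Individual Control}

An aggregator who addresses each load separately can give it any lag.
Describe such a schedule by a real random variable $\psi^\circ$, defined
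jointly with $\theta$. It produces the profile
$y^\circ(t)=E[q^*(t-\psi^\circ)]$.

\begin{cor}\label{cor:profile}
(Reachable profiles) Let $\theta$ have a density, and let the initial
states have any law. Fix $\psi^\circ$, $H>0$, $\alpha\ge3$ and $\eta>0$.
There is a constant $C$ such that, if $\eps\le1/C$, $T\ge C\eps^{-2}$ and
$\sigma\le\eps/C$, some deterministic signal
satisfying~\eqref{eq:signal} gives
\[
\int_{-H}^H|y(T+t)-y^\circ(t)|\,dt\le\eta .
\]
Another such signal gives $y(T)\ge1-\eta$, and a third gives
$y(T)\le\eta$.
\end{cor}
\begin{IEEEproof}
The period is proportional to the scale of $\mathsf C$, so its law has no
atoms. Divide the $(\tau,P)$ plane into small cells. On each cell choose a
Borel function $\psi^\star$ with the same conditional law as $\psi^\circ$.
As the cells shrink, $(\tau,P,\psi^\star)$ tends in law to
$(\tau,P,\psi^\circ)$. By Lusin's theorem we may take $\psi^\star$
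continuous. The map $(\tau,P,\psi)\mapsto q^*(\cdot-\psi)\in L^1[-H,H]$ is
bounded and continuous, so the profile of $\psi^\star$ approximates
$y^\circ$.

By Proposition~\ref{prop:cycle}(c), some $\mathcal K\times\mathcal X$
carries almost all the mass. Apply Theorem~\ref{thm:control} to
$\psi^\star-mP$, with an integer $m$ so large that this is less than
$-H-1$ on $\mathcal K$. The following switchings up to $T+H$ are
transversal and bounded in number, so they are close to the scheduled
ones with high probability. The $L^1$ error is then small on average over
the signal, and hence for one realization. For the last two claims use
$\psi^\star=-\tau/2$ and $\psi^\star=-(\tau+P)/2$.
\end{IEEEproof}

Fix a population as in Theorem~\ref{thm:converse} and a peak level in
$(\bar y,1)$, and measure signals in $C^\alpha$ with $\alpha\ge3$. Together
the results give two scaling laws. Without noise, the least time in which
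a signal of size $\eps$ can reach that level is of exact order
$\eps^{-2}$ as $\eps\to0$. With noise, the least size of a signal that can
ever reach it is of exact order $\sigma$ as $\sigma\to0$.

\subsection{Diffusion as a Substitute for Heterogeneity}

Call an aggregate model $v\mapsto\tilde y_v$ \emph{small-signal stable} if
$\sup_t|\tilde y_v(t)-\tilde y_0(t)|\to0$ as $\|v\|_{C^\alpha}\to0$.
Stable linear models have this property. So does a finite continuous-time
Markov chain whose rates are continuous in $(v,\dot v)$ and which is
irreducible at $v=0$, since its unforced evolution over unit time is a
strict contraction in total variation. Discretized diffusion models are
typically of this kind, and finite mixtures inherit the property.

\begin{cor}
(Worst-case model error) Let $\theta$ have a density and let $\sigma=0$.
For every small-signal stable model and every $\eps>0$,
\[
\sup_{\|v\|_{C^\alpha}\le\eps}\ \sup_{t\ge0}
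|y_v(t)-\tilde y_v(t)|\ge\tfrac12 .
\]
\end{cor}
\begin{IEEEproof}
Corollary~\ref{cor:profile} gives two arbitrarily small signals whose true
outputs at a common time differ by at least $1-2\eta$. The two model
outputs differ arbitrarily little.
\end{IEEEproof}

This proves a worst-case form of the objection to diffusion models raised
in~\cite{ZZ}.

\section{Conclusion}

For RC loads with a parameter density, a smooth broadcast of size $\eps$
gains essentially full control of the cycle phases in time of order
$\eps^{-2}$, and noise of order $\eps$ is what prevents it. The constants
that our construction gives are very large, so it establishes scaling laws
and is not a practical design. We have assumed constant ambient conditions
and no random switching. The lower bound on time is proved for $\sigma=0$
only.

\appendix

\subsection{Proof of Proposition~\ref{prop:cycle} (Limit Cycle)}
\label{app:cycle}

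Let $\lambda_i>0$ and $\varphi_i$ be the eigenvalues and orthonormal
eigenvectors of $\mathsf C^{-1/2}\mathsf G\mathsf C^{-1/2}$. Choose signs
so that $c_i=\varphi_i\cdot\mathsf C^{-1/2}e_1\ge0$. Put
$z_i=\varphi_i\cdot\mathsf C^{1/2}(\bar x^0-x)$, $Y=\bar x^0_1-x_1$ and
$\mu_i=\mathsf pc_i^2/\lambda_i$. Without noise,
\[
\dot z_i=-\lambda_iz_i+\mathsf pc_iq,\qquad Y=\textstyle\sum_ic_iz_i .
\]
The load switches on at $Y=Y_0$ and off at $Y=Y_1$, where
$0<Y_0<Y_1<\sum\mu_i$ by Assumption~\ref{ass}.

(a) The box $0\le z_i\le\mathsf pc_i/\lambda_i$ is invariant. In it all
$\dot z_i$ have the same sign. Moreover
$\dot Y\ge\lambda_{\min}(\sum\mu_i-Y)$ in mode $1$ and
$\dot Y\le-\lambda_{\min}Y$ in mode $0$. So the passage maps between the
convex sections $Y=Y_0$ and $Y=Y_1$ of the box are smooth. Coordinates
with $c_i=0$ decay and affect nothing else. In the remaining coordinates
$c_iz_i$, a passage of duration $t$ has derivative
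\[
\zeta\mapsto D\zeta-\nu\,\mathbf 1^TD\zeta,\qquad
D=\diag(e^{-\lambda_it}),
\]
where $\nu_i=c_i\dot z_i/\dot Y$, taken at arrival, is a probability
vector. Let $\kappa=e^{-\lambda_{\min}t}$. Tangent vectors satisfy
$\mathbf 1^T\zeta=0$, so on them the derivative equals
$D+\nu\mathbf 1^T(\kappa I-D)$. This matrix is nonnegative with column
sums $\kappa$. Passage times are bounded below, so both passages are
strict $\ell^1$ contractions. This gives the cycle and its stability.
Analyticity follows from the implicit function theorem.

(b) For any mode history, the distance from $z(t)$ to the box is at most
$C(e^{-\lambda_{\min}t}+\sup|\sigma W|)$. Dwell times are bounded, because
the equilibria lie beyond the thresholds. Hence some switch-on occurs in
bounded time as near the section $Y=Y_0$ as we wish. From that section the
unperturbed dwell times converge geometrically, uniformly in $\theta$. So
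do the switch-on states, since $x$ is the output of a stable filter driven
by $q$. A fixed number of cycles therefore brings the state within
$\varrho/2$ of $x^*(0)$. These finitely many transversal crossings depend
uniformly continuously on the starting point, on $v$ and on $\sigma W$.

(c) Put $\tau'=P-\tau$, $\mathsf a_i=e^{-\lambda_i\tau}$ and
$\mathsf b_i=e^{-\lambda_i\tau'}$. Periodicity gives
\[
Y_1=\sum_i\mu_i\frac{1-\mathsf a_i}{1-\mathsf a_i\mathsf b_i},\qquad
Y_0=\sum_i\mu_i\frac{\mathsf b_i(1-\mathsf a_i)}{1-\mathsf a_i\mathsf b_i}.
\]
Termwise differentiation shows that
$\partial_\tau Y_1>\partial_\tau Y_0>0$ and
$\partial_{\tau'}Y_0<\partial_{\tau'}Y_1<0$. The Jacobian of $(Y_0,Y_1)$
is therefore positive. Inverting it, we find that $\tau$ and $\tau'$ have
negative derivatives in $Y_0$ and positive derivatives in $Y_1$. Raising a
temperature threshold lowers the corresponding $Y_k$, so
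$\gamma_0>0>\gamma_1$.

Now vary $\us$ alone. Since $Y_0\ge e^{-\lambda_{\max}\tau'}Y_1$, we have
$P\to\infty$ as $Y_0\to0$. Thus $P$ is analytic and nonconstant on the
interval of admissible $\us$, and its critical points are isolated.
Fubini's theorem completes the proof.\hfill\qed

\subsection{Proof of Lemma~\ref{lem:phase} (Phase Reduction)}
\label{app:phase}

Let $\Pi$ and $\mathcal P$ be the unperturbed return map and return time
on the switch-on surface. Near $x^*(0)$ the iterates $\Pi^j$ converge
geometrically with all derivatives. Hence
\[
\Psi_1=-\sum_{j\ge0}(\mathcal P\circ\Pi^j-P)
\]
is smooth, and $\Psi_1\circ\Pi=\Psi_1+\mathcal P-P$. Extend $\Psi_1$ to a
neighborhood of the closed ON arc by $f_1\cdot\nabla\Psi_1=1$. Put
$\Psi_0=\Psi_1$ on the switch-off surface, and extend it along the OFF arc
by $f_0\cdot\nabla\Psi_0=1$. Then $\Psi_0=\Psi_1+P$ on the switch-on
surface. Define
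\[
\psi(t)=t-\Psi_{q(t)}(x(t))-jP,\qquad t_{2j}\le t<t_{2j+2}.
\]

During one dwell, $x(t)$ is within $C\sigma\Xi(t)$ of the noise-free path
from $x(t_k)$. Along that path $|\dot x_1|$ is bounded below. If $\Pi_k$
denotes its passage to the next undisplaced surface, then
\[
x(t_{k+1})=\Pi_k(x(t_k))+O\bigl(|v(t_{k+1})|+\sigma\Xi(t_{k+1})\bigr).
\]
The map $\Pi_{k+1}\circ\Pi_k$ is a local contraction in a suitable norm.
Take $c_0$ smaller than its rate per unit time. For $s\le t$ we have
$\Xi(s)\le2e^{c_0(t-s)}\Xi(t)$, so summing a geometric series gives
$|x(t_k)-x^*(\bar t_k)|\le C\Delta(t_k)$. Since $\Delta\le3\varrho_0$, the
load stays by induction in the region where all these maps are defined.
The function $t-\Psi_q$ is constant along noise-free paths. Together with
transversality, this gives (b).

Between switchings, (a) is It\^o's formula. The jump of $\psi$ at $t_k$ is
a smooth function of $x(t_k)$ that vanishes on the undisplaced surface. It
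therefore has the form $v(t_k)\Gamma_k(x(t_k))$. Displace one threshold by
a small constant and consider the new cycle. Its lag grows in each cycle
by the change in period, and also by this single jump. Differentiation
gives $\Gamma_k(x^*(\bar t_k))=\gamma_k$.

For (c), put $D=\Delta(t_{k-1})+\sigma\Xi(t_k)$. The point $x(t_k)$ is
within $O(D)$ of the incoming arc of the cycle, continued slightly past
its end. Let $f$ be the velocity at that end, and $f^{(1)}$ its first
coordinate. Then
\begin{align*}
x(t_k)&=x^*(\bar t_k)+v(t_k)f/f^{(1)}+O(\eps^2+D),\\
t_k&=s+v(t_k)/f^{(1)}+O(\eps^2+D).
\end{align*}
Insert these into $v(t_k)\Gamma_k(x(t_k))$ and expand.\hfill\qed

\subsection{Proof of Lemma~\ref{lem:echo} (Echo Drift)}
\label{app:echo}

\emph{Step 1: one dilation.} In Steps 1 and 2, constants may depend on
$\rho$, $\varkappa$, $K$ and $R$, but not on $h$ or the layout. Fix $r$
and number its kicks in order of application. They have the form
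$\id+a\xi_jA^{(j)}+a^2B^{(j)}$ and are independent. The sign $\xi_j$ is
independent of the translates $A^{(j)}$ and $B^{(j)}$. Let $F_j$ be the
composition of the first $j$ kicks. Put $D_r=F_N-\id$ and
$\Sigma_r=a\sum_j\xi_jA^{(j)}$. We claim that, in every $L^p$,
\begin{equation}\label{eq:window}
\|F_j-\id\|_{C^2}=O(h),\qquad\|D_r-\Sigma_r\|_{C^1}=O(h^2),
\end{equation}
and that
\begin{equation}\label{eq:mean}
E D_r(\psi)=a^2\textstyle\sum_jEB^{(j)}(\psi)+O(h^3).
\end{equation}

Fix $\psi$ and $0\le l\le3$, and let $X_j=\partial^l(F_j-\id)(\psi)$. Its
increment is a martingale difference $a\xi_jU_j$ plus a term $a^2V_j$. By
the chain rule, $|U_j|+|V_j|$ is at most $C|X_{j-1}|$ plus a polynomial in
the lower derivatives. Recall that $Na^2=h^2\le1$. By induction on $l$,
Burkholder's inequality gives
\[
\|X_j\|_{L^p}^2\le Ca^2\sum_{i<j}\bigl(1+\|X_i\|_{L^p}^2\bigr).
\]
Gronwall's lemma gives $\|X_j\|_{L^p}\le Ch$. Integration in $\psi$ and
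the Sobolev inequality give the first bound. Next, $D_r-\Sigma_r$ equals
\[
a\sum_j\xi_j\bigl(A^{(j)}\circ F_{j-1}-A^{(j)}\bigr)
+a^2\sum_jB^{(j)}\circ F_{j-1}.
\]
The first sum is a martingale, and its brackets are $O(h)$ together with
two derivatives. The same two inequalities give the second bound. Taking
expectations gives~\eqref{eq:mean}.

\emph{Step 2: all dilations.} The maps for different $r$ are dependent,
so we use Taylor's formula path by path:
\[
\Phi-\id=\sum_rD_r+\sum_{r>r'}D_rD_{r'}'
+O\bigl(\max_r\|D_r\|_{C^2}^3\bigr).
\]
By~\eqref{eq:window} and H\"older's inequality,
\begin{align}
E[\Phi-\id]&=\sum_rED_r+\sum_{r>r'}E[\Sigma_r\Sigma_{r'}']+O(h^3),
\label{eq:drift}\\
E[(\Phi-\id)^2]&=\sum_{r,r'}E[\Sigma_r\Sigma_{r'}]+O(h^3).
\label{eq:var}
\end{align}

\emph{Step 3: resonances.} Write $A=\sum_nA_ne^{in\omega\psi}$.
By~\eqref{eq:poisson}, $A_n=K^{-1}Z_n\hat w_1(n\omega/K)$. Therefore
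$A_0=0$ and
\begin{equation}\label{eq:norms}
\sum|A_n|^2\le C/K,\qquad\sum|n||A_n|^2\le C,
\end{equation}
with $C$ independent of $K$. For a nonzero integer $j$ we have
$|Ee^{ij\omega s_i}|\le2/(\omega\Lambda)$. The Fourier series below
converge absolutely. Hence, for fixed $K$ and $R$, the terms that
oscillate in $s_i$ contribute $O(h^2/\Lambda)$. We omit them.

Since $\int w\dot w=0$ and $\int w^2=O(1/K)$, the mean of $B$ is
$\varkappa Z_0+O(1/K)$. By~\eqref{eq:mean}, the first sum
in~\eqref{eq:drift} is $h^2|R|$ times this mean, up to $O(h^3)$.

In the quadratic terms, the signs remove all products with different
indices $i$. Harmonic $-n$ of $\Sigma_r$ and harmonic $l$ of $\Sigma_{r'}$
survive together only if $nr=lr'$. Given $n,l\ne0$, at most $|R|$ pairs
$(r,r')$ satisfy this. So the sum in~\eqref{eq:var} is at most
\[
h^2|R|\sum_{n,l}|A_n||A_l||\hat\rho((l-n)\omega)|\le Ch^2|R|/K,
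\]
where $C$ does not depend on $K$ or $R$. The second sum
in~\eqref{eq:drift} is $h^2|R|$ times
\[
\sum_{l/n>1}\nu_R(l/n)\,il\omega A_l\overline{A_n}\,
\hat\rho((l-n)\omega)e^{i(l-n)\omega\psi},
\]
where $\nu_R(x)=|\{r'\in R:xr'\in R\}|/|R|$.

Let $R$ be the set of divisors of the $L$th power of the product of the
first $L$ primes. Multiplication by a fixed positive rational $x$ shifts
finitely many exponents by fixed amounts. Hence $\nu_R(x)\to1$ as
$L\to\infty$. By dominated convergence, the last sum tends uniformly to
\[
2\Rea\sum_{m\ge1}i\hat\rho(m\omega)e^{im\omega\psi}I_m,
\]
where $I_m=\sum_{n\ge1}(n+m)\omega A_{n+m}\overline{A_n}$.

\emph{Step 4: narrow pulses.} By~\eqref{eq:norms} and the Cauchy--Schwarz
inequality, $|I_m|\le C\sqrt{1+m}$. Also
\begin{multline*}
P^2Z_{n+m}\overline{Z_n}=\gamma_0^2+\gamma_1^2e^{im\omega\tau}\\
+\gamma_0\gamma_1\bigl(e^{-in\omega\tau}+e^{i(n+m)\omega\tau}\bigr).
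\end{multline*}
On $\mathcal K$ the ratio $\tau/P$ stays away from $0$ and $1$. Summation
by parts shows that the last term contributes $O(1/K)$ to $I_m$ for fixed
$m$. The rest is a Riemann sum with step $\omega/K$. By the normalization
of $w_1$,
\[
I_m\to(\gamma_0^2+\gamma_1^2e^{im\omega\tau})/P\qquad(K\to\infty).
\]
Since $\hat\rho$ decays rapidly, the drift converges uniformly to
$Y_\rho$. The lemma follows by choosing first $K$, then $R$, and then
$\Lambda_0$ and $h_0$.\hfill\qed

\subsection{Proof of Proposition~\ref{prop:lie} (All Flows)}
\label{app:lie}

Realizable families are closed under uniform limits. By independence they
are also closed under composition. Let $\mathfrak c$ be the set of fields
$V$ such that $e^{tV}$ is realizable for all $t\ge0$. By the Trotter
formula it is a convex cone. By Gronwall's lemma it contains every field
that is a uniform limit of its elements. By the commutator formula for
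flows, $\mathfrak g=\mathfrak c\cap(-\mathfrak c)$ is a Lie algebra under
$[U,V]=UV'-U'V$.

Let $V=Y_\rho+\varkappa Z_0$. Compose $M$ bursts from
Lemma~\ref{lem:echo} with $h^2|R|=t/M$. The successive lags follow Euler's
scheme for $V$, with a bias of total size at most $\eta t$ and a
martingale error of variance at most $\eta t$. By Doob's inequality and
Gronwall's lemma, the result is within $C(\sqrt\eta+1/M)$ of $e^{tV}\psi$
in $L^2$. Thus $V\in\mathfrak c$. Dividing by $|\varkappa|$ and letting
$\varkappa\to\pm\infty$ gives $Z_0\in\mathfrak g$.

Let $\rho\in C_c^\infty$ be any real function. Choose a nonnegative
$\rho_0\in C_c^\infty$ with $\rho_0(0)>\sup|\rho|$. For large $L$ we have
$\rho_0(\cdot/L)\pm\rho\ge0$, while $Y_{\rho_0(\cdot/L)}\to0$ uniformly.
Hence $Y_\rho\in\mathfrak g$. By density this holds for all real Schwartz
functions $\rho$. Let $\mathcal F$ be the space of real $F$ with
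$\hat F\in C_c^\infty(\R\setminus\{0\})$. Taking
$\hat\rho=-i\sgn(\cdot)\hat F$ and using Poisson summation, we get
\[
X_F(\psi):=\sum_k\gamma_k^2F(\psi+\bar t_k)\in\mathfrak g,
\qquad F\in\mathcal F.
\]

We now use a known identity for vector fields on the line
(see~\cite{Razmyslov}). If $\Wr$ denotes the Wronskian, then
\[
\sum_{\pi\in S_3}\sgn(\pi)[V_{\pi1},[V_{\pi2},[V_{\pi3},U]]]
=-2\Wr(V_1,V_2,V_3)\,U .
\]
Indeed, each term on the left carries three derivatives in total.
Alternation forces the orders $0,1,2$ on the $V_i$, which leaves none for
$U$. The constant is found from $V_i=1,\psi,\psi^2$ and $U=1$. So
$\mathfrak g$ is closed under multiplication by the unital algebra
$\mathcal W\subset C(\mathcal M)$ generated by Wronskians of its elements.

We show that $\mathcal W$ separates points. To a point of $\mathcal M$
attach the measure $\nu=\sum_k\gamma_k^2\delta_{\psi+\bar t_k}$. At that
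point $X_F^{(j)}=(-1)^j\langle\nu^{(j)},F\rangle$. The tempered
distributions that annihilate $\mathcal F$ are the polynomials. Hence
$\nu,\nu',\nu''$ are linearly independent on $\mathcal F$.

Suppose that $\mathcal W$ does not distinguish two points, with measures
$\nu$ and $\tilde\nu$. Then the nonzero alternating forms
$\nu\wedge\nu'\wedge\nu''$ and
$\tilde\nu\wedge\tilde\nu'\wedge\tilde\nu''$ agree on $\mathcal F$. So
$\tilde\nu$ is a combination of $\nu$, $\nu'$, $\nu''$ and a polynomial.
As $\tilde\nu$ is an atomic measure, $\tilde\nu=\lambda\nu$. Then
$\lambda^3=1$, so $\tilde\nu=\nu$. The Wronskians
\[
\Wr(Z_0,X_F,X_G)=Z_0(X_F'X_G''-X_G'X_F'')
\]
now show that the two points have the same $Z_0$. We have $Z_0\ne0$ and
$\gamma_0>0>\gamma_1$. So the atoms of $\nu$ have two different weights,
and the heavier ones mark the switch-on times exactly when $Z_0>0$. This
determines $\tau$, $P$, $\gamma_0$, $\gamma_1$ and $\psi\bmod P$. The two
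points coincide.

By the Stone--Weierstrass theorem, $\mathcal W$ is dense in
$C(\mathcal M)$. The $X_F$ have no common zero, so finitely many of them
satisfy $\sum X_i^2>0$ on $\mathcal M$. Any field is $V=\sum\lambda_iX_i$
with $\lambda_i=VX_i/\sum_jX_j^2$. Approximating each $\lambda_i$ in
$\mathcal W$ shows that $V\in\mathfrak g$.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:control} (Controllability)}
\label{app:control}

\emph{Step 1: the program.} Move the time origin to $T$. Fix a large
integer $L$, and let $V=-\sin\omega(\psi-\psi^\star)$. For large $t$, the
map $e^{tV}$ sends every lag, outside one arc shorter than $P/L$, to
within $1/L$ of $\psi^\star$ modulo $P$. Precede it by the shift $iP/L$,
with $i$ uniform in $\{1,\dots,L\}$. Whatever the initial lag, at most one
value of $i$ leads into that arc. By Proposition~\ref{prop:lie}, each of
the $L$ composed maps is realized to accuracy $1/L$ by a program. We use
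the $i$th program. Constants below depend on these programs, but not on
$N$, $\Lambda$ or $\sigma$.

\emph{Step 2: the layout.} Let $M$ bound the number of bursts, and let
$r_*$ bound the elements of all the sets $R$. Put
$T_1=N\Lambda(4r_*)^{M+1}$, and give the $m$th burst the offset
$S_m=(4r_*)^{-m}T_1$. Since $S_m\ge4r_*N\Lambda$, we have
$rs_i\in[rS_m,(r+\frac12)S_m]$. For large $\Lambda$ the pulses therefore
occur in the order of their kicks, at least $\Lambda/2$ apart, inside
$(-T_1/2,-N\Lambda)$. Also $\|v\|_{C^\alpha}\le CN^{-1/2}$. Assume that
$T\ge T_1$ and $\sigma^2T_1\le1$.

The state at time $-T_1$ has a bounded second moment,
because~\eqref{eq:model} is a stable linear system with a bounded input.
By Proposition~\ref{prop:cycle}(b), Lemma~\ref{lem:phase} applies from a
time $t_0\le-T_1+T_0$ on, except on an event of arbitrarily small
probability. We condition on the complement. It is independent of the
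signal, and so is $\psi_0=\psi(-T_1/2)$.

\emph{Step 3: one pulse.} Let $p_1<\dots<p_J$ be the pulse centers, where
$J\le CN$. Put $\psi_j=\psi(p_j-2\ell)$ and $\psi_{J+1}=\psi(0)$. Let
$g_j$ be the $j$th kick~\eqref{eq:kick}, with $g_0=\id$. At most one
switching $t_k$ lies within $2\ell$ of $p_j$, and then
$t_{k-1}<p_j-2\ell$. By Lemma~\ref{lem:phase}(b), no other index $k$
contributes to $g_j(\psi_j)$. Moreover,
\[
\Delta(t_{k-1})+\sigma\Xi(t_k)\le
C\bigl(N^{-1/2}e^{-c\Lambda}+\sigma\Xi(p_j+2\ell)\bigr).
\]
Lemma~\ref{lem:phase} now gives
\[
\psi_{j+1}=g_j(\psi_j)+\mathcal N_j+e_j,
\]
where $\mathcal N_j$ is the increment of $\mathcal N$ between the two
sampling times. Conditionally on the signal,
\[
\|e_j\|_{L^2}\le CN^{-1}\bigl(N^{-1/2}+e^{-c\Lambda}+\sigma\sqrt N\bigr).
\]

\emph{Step 4: accumulation.} Let $\Phi^{(j)}=g_J\circ\dots\circ g_{j+1}$
and $L_j=1+\|\Phi^{(j)}-\id\|_{C^2}$. The map $\Phi^{(j)}$ is a composition
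of boundedly many maps covered by~\eqref{eq:window}. By the chain rule and
H\"older's inequality, $EL_j^2\le C$. Telescoping gives
\[
\psi(0)-\Phi^{(0)}(\psi_0)=\sum_{j=0}^J
\bigl[\Phi^{(j)}(\psi_{j+1})-\Phi^{(j)}(g_j(\psi_j))\bigr].
\]
The $j$th term is
\[
(\Phi^{(j)})'(g_j(\psi_j))\,(\mathcal N_j+e_j)
+O\bigl(L_j(\mathcal N_j+e_j)^2\bigr).
\]
The sampling intervals have deterministic length bounds $d_j$ with
$\sum d_j\le CN\Lambda$. Given the signal, the $dW$ parts of the linear
terms form a martingale of variance at most $C\sigma^2\sum L_j^2d_j$. The
drift and the second moment of $\mathcal N_j$ are $O(\sigma^2d_j)$. Hence
\[
E|\psi(0)-\Phi^{(0)}(\psi_0)|\le
C\bigl(N^{-1/2}+e^{-c\Lambda}+\sigma\sqrt{N\Lambda}\bigr).
\]

Fix $\Lambda$ large. Take $N=\lceil C_1\eps^{-2}\rceil$, with $C_1\ge1$ so
large that $\|v\|_{C^\alpha}\le\eps$. If the constant in the theorem is
large enough, then~\eqref{eq:signal} and the assumptions of Step~2 hold,
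and the last bound is as small as we wish. By Step~1, $\psi(0)$ is close
to $\psi^\star$ modulo $P$ with high probability. Since $\Delta$ is small
in probability at bounded times, Lemma~\ref{lem:phase}(b) gives the
required switching.\hfill\qed

\subsection{Proof of Lemma~\ref{lem:trace} (Trace Inequality)}
\label{app:trace}

By approximation and Fatou's lemma we may assume that $b$ is smooth and
vanishes near $t=0$ and $t=T$. Write $b=\sum b_n(t)e^{in\chi}$. Put
$\beta_n=\int_0^T|b_n|^2dt$ and $\mathcal E=\sum n^2\beta_n$.

A solution of $\partial_tf+(\omega+b)\partial_\chi f=0$ satisfies
$f(0,\cdot)=f(T,\cdot)\circ\Phi_\omega$. Truncate this equation to the
Fourier modes $|n|\le n_0$. The mode $f_0$ does not act on the others. In
the variables $U_n=|n|^{1/2}f_n$, $n\ne0$, the truncated system is
\begin{equation}\label{eq:dirac}
\dot U=-i(\omega\mathsf D+Q(t))\mathsf JU,
\end{equation}
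where $\mathsf D=\diag|n|$, $\mathsf J=\diag(\sgn n)$ and
$Q_{nm}=\sqrt{|nm|}\,b_{n-m}$. The matrix $Q$ is Hermitian with zero
diagonal. Define $\mathcal T(\omega)$ by $U(0)=\mathcal TU(T)$. Let
$\mathcal A(\omega)$ be its block with both indices positive. It is entire
in $\omega$.

\emph{Step 1: the lower half-plane.} If
$\operatorname{Im}\omega=-\kappa\le0$, then
\[
\tfrac d{dt}\,U^*\mathsf JU=-2\kappa\,U^*\mathsf DU
\le-2\kappa\,U^*\mathsf JU .
\]
Taking $U(T)$ with positive modes only, we find that $\mathcal A$ is
invertible and $\|\mathcal A^{-1}\|\le e^{-\kappa T}$. Define
\[
F(\omega)=e^{-i\omega T(1+\dots+n_0)}\det\mathcal A,\quad
G(\omega)=e^{i\omega T}(\mathcal A^{-1})_{11}.
\]
Both are analytic on the closed lower half-plane, where $F\ne0$ and
$|G|\le1$. The function $F$ is bounded there as well. Indeed,
$\det\mathcal A$ is an entry of the $n_0$th exterior power of
$\mathcal T$. On that power, the Hermitian part of the backward generator
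is at most $\kappa(1+\dots+n_0)$ plus a constant independent of $\omega$.

\emph{Step 2: large frequencies.} The diagonal entries $n$ of
$\mathsf D\mathsf J$ are distinct. So a substitution
$I+M_1(t)/\omega+M_2(t)/\omega^2$ removes the off-diagonal terms
of~\eqref{eq:dirac} up to $O(\omega^{-2})$. The matrices $M_1$ and $M_2$
are built from $Q$ and $\dot Q$, and vanish at $t=0$ and $t=T$. The new
diagonal entries are
\[
-in\omega-\frac i\omega\sum_{m\ne n}\frac{nm}{n-m}|b_{n-m}|^2 ,
\]
where sums run over $|m|\le n_0$. For real $\omega\to\pm\infty$ it follows
that
\begin{gather*}
\mathcal T=\diag\bigl(e^{in\omega T}(1+is_n/\omega)\bigr)
+O(\omega^{-2}),\\
s_n=\sum_{m\ne n}\frac{nm}{n-m}\beta_{n-m}.
\end{gather*}
In $\sum_{n>0}s_n$ the terms with $m>0$ cancel by antisymmetry. Thus
\begin{align*}
F&=1-iS_F/\omega+O(\omega^{-2}),\\
G&=1+iS_G/\omega+O(\omega^{-2}),
\end{align*}
where
\[
S_F=\sum_{n,m=1}^{n_0}\frac{nm}{n+m}\beta_{n+m}\le\mathcal E,\qquad
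S_G=-s_1\le2\mathcal E .
\]
By the Phragm\'en--Lindel\"of principle, applied to $\omega^2$ times the
remainders, both expansions hold in the whole lower half-plane.

\emph{Step 3: trace formulas.} Integrate $\log F$, with the branch that
vanishes at infinity, and $1-G$ around a large lower half-disc. This gives
\[
\int_\R\log|F|\,d\omega=\pi S_F,\qquad
\int_\R\Rea(1-G)\,d\omega=\pi S_G .
\]
For real $\omega$ all singular values of $\mathcal A$ are at least one, so
$1\le\|\mathcal A\|\le|F|$. Both integrands are therefore nonnegative. Let
$0<\zeta<1$. Outside a set of measure $3\pi\mathcal E/\zeta$ we have
$\|\mathcal A\|\le e^\zeta$ and $\Rea(1-G)\le\zeta$. There
$|e^{i\omega T}\mathcal A^{-1}e_1-e_1|^2\le2\zeta$. Applying $\mathcal A$
gives
\begin{equation}\label{eq:A11}
|e^{-i\omega T}\mathcal A_{11}-1|\le4\sqrt\zeta .
\end{equation}

\emph{Step 4: conclusion.} Let $n_0\to\infty$ with $f(T,\chi)=e^{i\chi}$.
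The truncated solutions converge in $L^2$, because the exact solution is
smooth and the symmetric part of $b\partial_\chi$ is bounded. Hence
$e^{-i\omega T}\mathcal A_{11}$ tends to the mean of $e^{i\vartheta}$,
where $\vartheta=\Phi_\omega-\id-\omega T$. By Fatou's lemma this mean
obeys the bound~\eqref{eq:A11} outside a set of measure
$3\pi\mathcal E/\zeta$.

Suppose that $\vartheta$ takes a value farther than $\eta$ from $2\pi\Z$.
Let $I$ be the interval of radius $\eta/2$ around that value. As
$\vartheta$ is periodic, it either stays in $I$ or descends through half
of $I$. Since $\vartheta'\ge-1$, in both cases it lies in $I$ on a set of
length at least $\eta/2$. The mean of $1-\cos\vartheta$ is then at least
$c\eta^3$. This contradicts~\eqref{eq:A11} when $\zeta$ is a small
multiple of $\eta^6$.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:converse} (Protection)}
\label{app:converse}

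\emph{Step 1: reductions.} It suffices to prove $y(t)\to\bar y$ along any
sequence of signals and times with $\eps\to0$ and $\eps^2t\to0$ in case
(a), or with $\sigma\to0$ and $\eps/\sigma\to0$ in case (b). In case (b)
we increase $\eps$, if necessary, so that $\eps\ge\sigma^2$.

Multiplying $\mathsf C$ by a scalar only rescales time in the noise-free
system. Condition on all parameters except this scale. Then $\omega$ has a
density, while $\tau/P$, $Z_n$ and $\omega\Psi_q$ do not depend on
$\omega$. Neither do the time averages over the cycle of
$|\omega\nabla\Psi_q|^2$ and of
$\frac12\omega\operatorname{Tr}\nabla^2\Psi_q$. Call them $D>0$ and $\mu$.
By dominated convergence it suffices to show that the conditional
probability of $q(t)=1$ tends to $\tau/P$. We may assume that $\omega$
lies in a compact interval $I\subset(0,\infty)$.

Fix a large $L$. In case (a), or if $t\le L/\sigma^2$, we follow the load
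from time $0$. Otherwise we follow it from time $t-L/\sigma^2$, when its
state has a bounded second moment. By Proposition~\ref{prop:cycle}(b),
Lemma~\ref{lem:phase} applies after a bounded time, except on an event of
arbitrarily small probability. We wait a further $C\log(1/\eps)$, so that
$\Delta\le2\eps+\sigma\Xi$. During this wait the lag changes by $o(1)$ in
probability, which also settles the case that $t$ falls within it.

Take the end of the wait as the new time origin, and call the remaining
horizon $T$. Then $\eps^2T\to0$ and $\sigma^2T\le L$. The phase of the
load is $\phi(t)=\omega t+z(t)$, where $z=-\omega\psi$.

\emph{Step 2: a recursion for the load.} Use a smooth partition of unity
to write $v=\sum_jv_j$, where $v_j$ is supported in $[(j-1)P,(j+1)P]$ and
$\|v_j\|_{C^3}\le C\eps$. Using~\eqref{eq:poisson}, put
\begin{align*}
G_j(z)&=-\omega\sum_k\gamma_kv_j(\bar t_k-z/\omega)\\
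&=-\omega\sum_nZ_n\hat v_j(n\omega)e^{-inz}.
\end{align*}
Then $\|G_j\|_{C^1}\le C\eps$. Define the adapted sequence
\[
z_j=z(jP)+\omega\sum_{t_k\le jP}v_j(t_k)\Gamma_k(x(t_k)),
\]
which differs from $z(jP)$ by $O(\eps)$. By Lemma~\ref{lem:phase}(a),
$z_{j+1}-z_j$ is the increment of $-\omega\mathcal N$ minus
$\omega\sum_kv_j(t_k)\Gamma_k(x(t_k))$. By Lemma~\ref{lem:phase}(b), the
second contribution is $G_j(z_j)+O(\eps^2+\eps\Delta)$. The increment of
$-\omega\mathcal N$ is taken over one full period. It therefore has drift
$\sigma^2(\mu P+O(\Delta))$ and quadratic variation
$\sigma^2(DP+O(\Delta))$.

Write its martingale part as a time-changed Brownian motion, continued
independently if necessary~\cite[Ch.~V]{RY}. Compare it with the value of
that motion at time $\sigma^2DP$. The mean square difference equals the
mean absolute difference of the two times. We obtain
\begin{equation}\label{eq:rec}
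z_{j+1}=z_j+G_j(z_j)+\xi_j+m_j+e_j .
\end{equation}
Here $\xi_j$ is Gaussian with mean $\sigma^2\mu P$ and variance
$\sigma^2DP$, independent of the past, and $m_j$ is a martingale
difference. In case (b),
\[
Em_j^2\le C\sigma^3,\qquad Ee_j^2\le C\eps^2\sigma^2 .
\]
These bounds absorb the event that $W$ has been stopped. In case (a),
$\xi_j=m_j=0$ and $|e_j|\le C\eps^2$.

\emph{Step 3: a flow with the same recursion.} Choose a real even Schwartz
function $\mathsf k$ whose transform equals $1$ on $I$ and vanishes near
$0$. Put $\mathsf k_n(t)=|n|\mathsf k(nt)$ and
\[
b[v](t,\phi)=\sum_{n\ne0}\frac{iZ_n}n\,
(\dot v*\mathsf k_n)(t)\,e^{-in\phi}.
\]
This function is real, has mean zero in $\phi$, and does not depend on
$\omega$. Let $\beta$ be a Brownian motion with drift $\sigma^2\mu$ and
variance $\sigma^2D$ per unit time. Consider
\begin{equation}\label{eq:flow}
d\tilde\phi=\bigl[\omega(1-Z_0v)+b[v](t,\tilde\phi)\bigr]dt+d\beta .
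\end{equation}

Put $F_j=-\omega Z_0v_j+b[v_j]$ and $F=\sum_jF_j$. The function
$\mathsf k$ is the second derivative of a Schwartz function. Two
integrations by parts therefore bound the $n$th term of $b[v_j]$ by
$C\eps|n|^{-3}(1+|t-jP|)^{-3}$. Hence
\[
\|F_j(t,\cdot)\|_{C^1}\le C\eps(1+|t-jP|)^{-3}.
\]
Since $\hat{\mathsf k}(\omega)=1$, termwise integration gives
$\int F_j(t,z+\omega t)\,dt=G_j(z)$. Define
\[
H_j(z)=\int\Bigl[\sum_{l<j}F_l-\mathbf 1_{\{t<jP\}}F\Bigr]
(t,z+\omega t)\,dt .
\]
Then $\|H_j\|_{C^1}\le C\eps$ and
\[
H_{j+1}(z)-H_j(z)=G_j(z)-\int_{jP}^{(j+1)P}F(t,z+\omega t)\,dt .
\]
Let $\tilde z=\tilde\phi-\omega t$ and
$\tilde z_j=(\id+H_j)(\tilde z(jP))$. Freezing $\tilde z$ over one period
costs $O(\eps)$ times its oscillation on that period. So $\tilde z_j$ also
satisfies~\eqref{eq:rec}, with the increments of $\beta$ as $\xi_j$, with
$m_j=0$, and with the same bounds on $e_j$. We start~\eqref{eq:flow} so
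that $\tilde z_0=z_0$, with $\beta$ independent of $(\omega,z_0)$.

Fix the path $\beta$. In the variable $\chi=\tilde\phi-\beta$ and the time
$\int_0^t(1-Z_0v)$, equation~\eqref{eq:flow} has the form required by
Lemma~\ref{lem:trace}. The integral in that lemma is $O(\eps^2T)\to0$. The
lemma is uniform in the initial phase, and $\omega$ has a density.
Therefore, modulo $2\pi$ and in probability,
\begin{equation}\label{eq:free}
\tilde\phi(T)=\phi(0)+\omega\int_0^T(1-Z_0v)\,dt+\beta(T)+o(1).
\end{equation}

\emph{Step 4: comparison without noise.} In~\eqref{eq:flow} replace
$\omega$ by $\omega\pm C_2\eps^2$, but keep $\omega$ in the definition of
$\tilde z_j$. This adds $\pm C_2\eps^2P(1+O(\eps))$ to each step
of~\eqref{eq:rec}. For large $C_2$ the added term dominates the errors
$e_j$ of both sequences. The maps $\id+G_j$ are increasing, so by
induction the two modified sequences enclose $z_j$. Apply
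Lemma~\ref{lem:trace} at the two modified frequencies. It
gives~\eqref{eq:free} for both, up to a further $O(\eps^2T)$.

We must still rule out that the two enclosing phases differ by a nonzero
multiple of $2\pi$. Let $\Phi_\omega$ be the map of~\eqref{eq:flow} from
time $0$ to time $T$, lifted to $\R$, and put $\omega_\pm=\omega\pm
C_2\eps^2$. For a fixed $\chi$, the value $\Phi_\omega(\chi)$ increases
with $\omega$, and by $O(T)$ in total over a bounded interval. Hence
\[
\int_I\bigl[\Phi_{\omega_+}(\chi)-\Phi_{\omega_-}(\chi)\bigr]d\omega
\le C\eps^2T\to0 .
\]
So the difference at $\chi=0$ tends to zero in measure. Outside the
exceptional sets of Lemma~\ref{lem:trace}, the difference is continuous in
$\chi$ and uniformly close to $2\pi\Z$. It is therefore uniformly close to
zero for most $\omega$. Thus~\eqref{eq:free} holds for the true phase
$\phi(T)$.

\emph{Step 5: comparison with noise.} We absorb the errors into the
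Gaussian terms, as in asymptotic coupling~\cite{HMS}. For any sequence
satisfying~\eqref{eq:rec}, put $r_0=0$ and
\[
r_{j+1}=(1-\eps)r_j+m_j+e_j .
\]
Then $Er_j^2\le C(\sigma^3/\eps+\sigma^2)\le C\sigma^3/\eps$. This tends to
zero because $\eps\ge\sigma^2$. The sequence $\chi_j=z_j-r_j$ satisfies
\[
\chi_{j+1}=\chi_j+G_j(\chi_j)+\xi_j+u_j,
\]
where $u_j=\eps r_j+G_j(z_j)-G_j(\chi_j)$. The term $u_j$ is determined by
the past, and $|u_j|\le C\eps|r_j|$. By the chain rule and convexity of
relative entropy, the entropy of the law of $(z_0,(\xi_j+u_j)_j)$ relative
to that of $(z_0,(\xi_j)_j)$ is at most
\[
\sum_{j\le T/P}\frac{Eu_j^2}{2\sigma^2DP}\le CT\eps\sigma
\le CL\,\eps/\sigma\to0 .
\]
By Pinsker's inequality, the law of $(\chi_j)$ is within $o(1)$ in total
variation of the law of~\eqref{eq:rec} with $m_j=e_j=0$. This applies both
to the load and to the flow, uniformly in $\omega\in I$. The last
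incomplete period changes $z$ and $\tilde z$ by $o(1)$. Hence, given
$\omega$, the phases $\phi(T)$ and $\tilde\phi(T)$ can be coupled so that
their difference tends to zero in probability.

\emph{Step 6: conclusion.} Suppose that we followed the load from time
$0$. Given $\omega$, the phase $\phi(0)$ is then uniform modulo $2\pi$ up
to $o(1)$, and so is the right side of~\eqref{eq:free}. In the other case,
$\beta(T)$ is an independent Gaussian whose variance tends to $DL$. Modulo
$2\pi$ its law is arbitrarily close to uniform in total variation when $L$
is large.

By Lemma~\ref{lem:phase}(b), $q(T)=1$ exactly when $\phi(T)\bmod2\pi$ lies
in $[0,\omega\tau)$, unless $\phi(T)$ is within $O(\Delta(T))$ of an
endpoint. Pass to the limit along the sequence, and then let
$L\to\infty$. The probability of being ON tends to $\tau/P$.\hfill\qed

\begin{thebibliography}{99}

\bibitem{Callaway} D.~S. Callaway, ``Tapping the energy storage potential
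in electric loads to deliver load following and regulation, with
application to wind energy,'' \emph{Energy Convers. Manag.}, vol.~50, 2009.

\bibitem{Sinitsyn} N.~A. Sinitsyn, S.~Kundu, and S.~Backhaus, ``Safe
protocols for generating power pulses with heterogeneous populations of
thermostatically controlled loads,'' arXiv:1211.0248.

\bibitem{MC} R.~Malham\'e and C.-Y. Chong, ``Electric load model synthesis
by diffusion approximation of a high-order hybrid-state stochastic
system,'' \emph{IEEE Trans. Autom. Control}, vol.~30, 1985.

\bibitem{Bashash} S.~Bashash and H.~K. Fathy, ``Modeling and control of
aggregate air conditioning loads for robust renewable power management,''
\emph{IEEE Trans. Control Syst. Technol.}, vol.~21, 2013.

\bibitem{Zhang} W.~Zhang, J.~Lian, C.-Y. Chang, and K.~Kalsi, ``Aggregated
modeling and control of air conditioning loads for demand response,''
\emph{IEEE Trans. Power Syst.}, vol.~28, 2013.

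\bibitem{Moura} S.~Moura, V.~Ruiz, and J.~Bendtsen, ``Modeling
heterogeneous populations of thermostatically controlled loads using
diffusion-advection PDEs,'' in \emph{ASME Dynamic Systems and Control
Conf.}, 2013.

\bibitem{ZZ} L.~Zhao and W.~Zhang, ``A unified stochastic hybrid system
approach to aggregate modeling of responsive loads,'' arXiv:1503.06911.

\bibitem{Metivier} D.~M\'etivier, I.~Luchnikov, and M.~Chertkov, ``Power of
ensemble diversity and randomization for energy aggregation,''
arXiv:1808.09555.

\bibitem{Bomela} W.~Bomela, A.~Zlotnik, and J.-S. Li, ``A phase model
approach for thermostatically controlled load demand response,''
arXiv:1803.03379.

\bibitem{Hahn} E.~L. Hahn, ``Spin echoes,'' \emph{Phys. Rev.}, vol.~80,
1950.

\bibitem{Ott} E.~Ott, J.~H. Platig, T.~M. Antonsen, and M.~Girvan, ``Echo
phenomena in large systems of coupled oscillators,'' \emph{Chaos},
vol.~18, 037115, 2008.

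\bibitem{Chen} T.~Chen, M.~R. Tinsley, E.~Ott, and K.~Showalter, ``Echo
behavior in large populations of chemical oscillators,'' \emph{Phys. Rev.
X}, vol.~6, 041054, 2016.

\bibitem{LDR} J.-S. Li, I.~Dasanayake, and J.~Ruths, ``Control and
synchronization of neuron ensembles,'' arXiv:1111.6306.

\bibitem{Zlotnik} A.~Zlotnik, R.~Nagao, I.~Z. Kiss, and J.-S. Li,
``Phase-selective entrainment of nonlinear oscillator ensembles,''
\emph{Nature Commun.}, vol.~7, 2016.

\bibitem{LK} J.-S. Li and N.~Khaneja, ``Ensemble control of Bloch
equations,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.

\bibitem{BCR} K.~Beauchard, J.-M. Coron, and P.~Rouchon, ``Controllability
issues for continuous-spectrum systems and ensemble controllability of
Bloch equations,'' arXiv:0903.2720.

\bibitem{ABS} A.~Agrachev, Yu.~Baryshnikov, and A.~Sarychev, ``Ensemble
controllability by Lie algebraic methods,'' arXiv:1603.07133.

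\bibitem{Robin} R.~Robin, N.~Augier, U.~Boscain, and M.~Sigalotti,
``Ensemble qubit controllability with a single control via adiabatic and
rotating wave approximations,'' arXiv:2003.05831.

\bibitem{GMD} J.~M. Gon\c{c}alves, A.~Megretski, and M.~A. Dahleh, ``Global
stability of relay feedback systems,'' \emph{IEEE Trans. Autom. Control},
vol.~46, 2001.

\bibitem{Guck} J.~Guckenheimer, ``Isochrons and phaseless sets,''
\emph{J. Math. Biol.}, vol.~1, 1975.

\bibitem{Shirasaka} S.~Shirasaka, W.~Kurebayashi, and H.~Nakao, ``Phase
reduction theory for hybrid nonlinear oscillators,'' \emph{Phys. Rev. E},
vol.~95, 2017.

\bibitem{Folner} E.~F{\o}lner, ``On groups with full Banach mean value,''
\emph{Math. Scand.}, vol.~3, 1955.

\bibitem{TT} T.~Tao and C.~Thiele, ``Nonlinear Fourier analysis,''
arXiv:1201.5129.

\bibitem{NS} S.~Nag and D.~Sullivan, ``Teichm\"uller theory and the
universal period mapping via quantum calculus and the $H^{1/2}$ space on
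the circle,'' \emph{Osaka J. Math.}, vol.~32, 1995.

\bibitem{TakTeo} L.~A. Takhtajan and L.-P. Teo, ``Weil--Petersson metric on
the universal Teichm\"uller space,'' \emph{Mem. Amer. Math. Soc.},
vol.~183, 2006.

\bibitem{Denisov} S.~A. Denisov, ``An evolution equation as the WKB
correction in long-time asymptotics of Schr\"odinger dynamics,''
\emph{Comm. Partial Differential Equations}, vol.~33, 2008.

\bibitem{Razmyslov} Yu.~P. Razmyslov, \emph{Identities of Algebras and
Their Representations}. American Mathematical Society, 1994.

\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian
Motion}, 3rd~ed. Springer, 1999.

\bibitem{HMS} M.~Hairer, J.~C. Mattingly, and M.~Scheutzow, ``Asymptotic
coupling and a general form of Harris' theorem with applications to
stochastic delay equations,'' \emph{Probab. Theory Related Fields},
vol.~149, 2011.

\end{thebibliography}
\end{document}
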